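# Point-Wise Powers of a Matrix Can Be Singular at Superpolynomially Many Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the entries of a low-rank matrix are raised to an unknown real power, producing a positive $n\times n$ matrix $\mathbf B$. The exponent that undoes the distortion is a root of $\det(\mathbf B^{\odot x})$. We ask how many other roots there can be, and which of them can give low rank. First, we construct matrices for which this function is not identically zero and has $n^{(1/2-o(1))\log_2 n}$ real roots. There can be $n^{\Omega(\log n)}$ roots even for a matrix of rank at most three, or for the path-loss matrix of a planar network when the exponent is unrestricted. Second, we prove that the exponents in $[-R,R]$ giving rank at most $k$ lie in one arithmetic progression of length $O(MR+\gamma\log k)$, where $M$ bounds the logarithms of the entries. This requires one singular value of $\mathbf B$, of sufficiently large index $r$, to exceed $nr^{-\gamma}$. It requires no randomness or genericity.**

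***Index Terms*—Arithmetic progression, exponential polynomial, Hadamard power, identifiability, low-rank matrix.**

## I. Introduction

A memoryless nonlinearity can hide the low rank of a matrix completely. Amini, Karbasi and Marvasti [1] studied how to remove such a nonlinearity when it is an unknown power. Given $\mathbf B=\mathbf A^{\odot p}$, they search for $1/p$ among the real roots of
$$T_{\mathbf B}(x)=\det(\mathbf B^{\odot x}).$$
Small integer powers of a low-rank matrix are still rank-deficient, so the true root belongs to a progression of roots $0,1/p,2/p,\dots$. Their algorithm lists the roots and looks for this pattern.

The method raises two questions. How long can the list be? And could an exponent unrelated to the progression also give low rank? We address them in turn.

### A. Sensor Localization: Spurious Roots

The power received from a transmitter at $\mathbf u_i$ by a sensor at $\mathbf v_j$ is modeled as $\|\mathbf u_i-\mathbf v_j\|^{-\alpha}$, with $\alpha$ unknown. A planar network has $O(n)$ parameters and a general matrix has $n^2$. Counting parameters therefore suggests that $T_{\mathbf B}$ has polynomially many real roots, unless it vanishes identically.

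This is false. Theorem 1 gives positive matrices with $n^{(1/2-o(1))\log_2 n}$ isolated roots. Theorem 2 gives $n^{\Omega(\log n)}$ roots for planar networks and for positive matrices of rank at most three. Three is the smallest rank for which this can happen.

These are worst-case statements about exact arithmetic. The examples involve extreme conditioning, entries or exponents (Remark 3). We do not claim that the roots lie in the physical range of path-loss exponents.

### B. Blind Dimensionality Reduction: Low-Rank Roots

Roots that give very low rank behave differently. Theorem 3 is a converse to the observation of [1]: under a lower bound on one singular value of the data, all such roots in a bounded interval lie in one short progression through zero.

For example, suppose that the logarithms of the entries are bounded and that the condition number is polynomial in $n$. Once $n\ge k^{C\log k}$, for a suitable constant $C$, a fixed interval contains only $O(\log k)$ exponents giving rank at most $k$. All of them are small integer multiples of one number.

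### C. Related Work

Descartes' rule bounds the number of isolated real roots of $T_{\mathbf B}$ by $n!-1$. This is the bound used in [2] and [3]. Powers of rank-two matrices are well understood [4], [5]. We know of no earlier superpolynomial lower bound for $T_{\mathbf B}$. Functions that keep the rank small on a whole class of matrices are studied in [6], whereas we work with a single matrix. The complexity of entrywise power factorization is studied in [7].

The closest precedent for Theorems 1 and 2 is Carstensen's $n^{\Omega(\log n)}$ lower bound for parametric shortest paths [8]. See [9] for planar graphs and [10] for the connection with Newton polygons. Those constructions give determinants with many successive dominant terms, provided that the entries may carry arbitrary coefficients. They could replace our Lemma 1 at the price of an unspecified constant in the exponent. Lemma 1 uses a different mechanism and gives the constant $1/2$. The entries of $\mathbf B^{\odot x}$ carry no coefficients, so a further step is needed in either case. Our planar layout is in the spirit of [11].

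The link between root counts and lower bounds for the permanent comes from the $\tau$-conjectures of Koiran and coauthors; see [12]. A recent preprint [13] refutes the version for Newton polygons. We do not use it. The proof of Theorem 3 borrows the idea behind the six exponentials theorem [14]: two unrelated exponents generate quadratically many interpolation nodes. Lemma 3 is a simple form of an estimate of Lev [15].

Section II fixes the notation, Section III contains the results and proofs, and Section IV works out an example. Section V concludes.

## II. Notations and Statement of the Problem

### A. Notations

A matrix is *positive* if all its entries are positive. For a positive $n\times n$ matrix $\mathbf B$, put
$$\mathbf B^{\odot x}=[b_{i,j}^x],\qquad T_{\mathbf B}(x)=\det(\mathbf B^{\odot x}),\qquad M_{\mathbf B}=\max_{i,j}|\ln b_{i,j}|.$$
Its singular values are $\sigma_1(\mathbf B)\ge\dots\ge\sigma_n(\mathbf B)$.

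We say that a continuous function *has $N$ sign changes* if it takes nonzero values of alternating signs at some points $\xi_0<\dots<\xi_N$. It then has at least $N$ roots. This property involves only finitely many values. Hence, if a family of functions converges pointwise to a function with $N$ sign changes, its members eventually have $N$ sign changes. We use this fact repeatedly.

Let $\mathcal F_m$ be the class of functions
$$F(x)=\det\big(\mathbf P+\mathbf Q\,\mathbf Y(x)\big),\qquad \mathbf Y(x)=\operatorname{diag}(e^{d_1x},\dots,e^{d_mx}), \tag{1}$$
where $\mathbf P,\mathbf Q$ are real $m\times m$ matrices and all $d_t>0$. The class is invariant under translation of $x$.

*Problem Statement:* Let $Z(n)$ be the largest number of distinct real roots of $T_{\mathbf B}$, over positive $n\times n$ matrices with $T_{\mathbf B}\not\equiv0$. We wish to estimate $Z(n)$ and to describe the set
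$$S_k(\mathbf B,R)=\{x\in[-R,R]:\operatorname{rank}(\mathbf B^{\odot x})\le k\}.$$

## III. Main Results

### A. Exponents That Make the Matrix Singular

Multiplying $\rho+1$ translates of a determinant multiplies both its size and its number of roots by $\rho+1$. The next lemma obtains the same gain while only doubling the size and adding $2\rho$.

**Lemma 1:** Let $\rho\ge1$ be an integer. If some $F\in\mathcal F_m$ has $N$ sign changes, then some function in $\mathcal F_{2(m+\rho)}$ has $(\rho+1)N$ sign changes.

*Proof:* Write $F$ as in (1), and let $\mathbf p_t,\mathbf q_t$ be the columns of $\mathbf P,\mathbf Q$. Put $\mu=m+\rho$. Divide $\{1,\dots,2\mu\}$ into consecutive blocks $J_1,\dots,J_{m+2\rho}$: first $\rho$ singletons, then $m$ pairs, then $\rho$ singletons.

Choose $0<\tau_1<\dots<\tau_{2\mu}$ so that the two values indexed by $J_{\rho+t}$ differ by $d_t$. Choose $\phi_1,\dots,\phi_{2\mu}$ so that
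$$\frac{\phi_{i+1}-\phi_i}{\tau_{i+1}-\tau_i}=\begin{cases}\ell,& i,\,i+1\in J_\ell,\\ \ell+\frac12,& i\in J_\ell,\ i+1\in J_{\ell+1}.\end{cases}$$
For each $\ell$, the sequence $\ell\tau_i-\phi_i$ increases strictly up to $J_\ell$, is constant on it, and then decreases strictly. Thus
$$\arg\max_i\,(\ell\tau_i-\phi_i)=J_\ell. \tag{2}$$

We define two $\mu\times2\mu$ matrices. In $\mathbf U$, the two columns indexed by $J_{\rho+t}$ are $(\mathbf p_t;\mathbf 0)$ and $(\mathbf q_t;\mathbf 0)$, in that order. For $1\le s\le\rho$, the columns indexed by $J_s$ and $J_{\mu+s}$ both equal $(\mathbf 0;\mathbf e_s)$, where $\mathbf e_s$ is the $s$th unit vector of $\mathbb R^\rho$. The second matrix depends on a large parameter $\lambda$:
$$\mathbf V=\big[e^{\lambda(j\tau_i-\phi_i)}\big]_{1\le j\le\mu,\ 1\le i\le2\mu}.$$
Put $\mathbf D(x)=\operatorname{diag}(e^{\tau_ix})$. By the Cauchy–Binet formula,
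$$G(x):=\det\big(\mathbf U\mathbf D(x)\mathbf V^T\big)=\sum_{I}\det\mathbf U_I\,\det\mathbf V_I\;e^{x\sum_{i\in I}\tau_i}, \tag{3}$$
where $I=\{i_1<\dots<i_\mu\}$ ranges over sets of columns.

By the rearrangement inequality, the diagonal term dominates the expansion of $\det\mathbf V_I$ as $\lambda\to\infty$. Fix $a\in\{0,\dots,\rho\}$ and $\xi\in\mathbb R$. At $x=a\lambda+\xi$, the term of (3) indexed by $I$ is therefore
$$(1+o(1))\,\det\mathbf U_I\;e^{\xi\sum_{i\in I}\tau_i}\,\exp\Big(\lambda\sum_{j=1}^{\mu}\big[(j+a)\tau_{i_j}-\phi_{i_j}\big]\Big).$$
By (2), the last sum attains its maximum $E_a$ exactly when $i_j\in J_{j+a}$ for every $j$.

Such a set $I$ contains $J_s$ for $a<s\le\rho$, contains $J_{\mu+s}$ for $1\le s\le a$, and contains one index from each pair. So every column $(\mathbf 0;\mathbf e_s)$ occurs exactly once in $\mathbf U_I$. Up to a sign depending only on $a$, $\det\mathbf U_I$ is then the determinant of the selected columns $\mathbf p_t$ or $\mathbf q_t$. Summing over the selections gives the column expansion of (1). Hence, for a constant $c_a$,
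$$\lim_{\lambda\to\infty}e^{-\lambda E_a}\,G(a\lambda+\xi)=\pm e^{c_a\xi}F(\xi). \tag{4}$$
For large $\lambda$, the function $G$ thus has $N$ sign changes in each of $\rho+1$ disjoint intervals.

It remains to put $G$ in the form (1). For large $\lambda$, the matrix $\mathbf V$ has rank $\mu$. Let the rows of $\mathbf K$ be a basis of its kernel. Then
$$\begin{bmatrix}\mathbf U\mathbf D(x)\\ \mathbf K\end{bmatrix}\begin{bmatrix}\mathbf V^T&\mathbf K^T\end{bmatrix}=\begin{bmatrix}\mathbf U\mathbf D(x)\mathbf V^T&*\\ \mathbf 0&\mathbf K\mathbf K^T\end{bmatrix}.$$
The second factor and $\mathbf K\mathbf K^T$ are constant and invertible. So the determinant of the first factor is a nonzero constant multiple of $G$, and it belongs to $\mathcal F_{2\mu}$. ■

Start from $e^x-1\in\mathcal F_1$ and apply the lemma with $\rho=1,2,4,\dots,2^{s-1}$. The sizes satisfy $m_{j+1}=2(m_j+2^j)$, so $m_j=(j+1)2^j$. We conclude that
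$$\text{some }F\in\mathcal F_{(s+1)2^s}\text{ has }2^{s(s-1)/2}\text{ sign changes.} \tag{5}$$

This construction relies on coefficients of very different sizes. A point-wise power has no coefficients, but we can encode them as differences between exponents.

**Lemma 2:** Let $\mathbf W(x)=[c_{i,j}e^{a_{i,j}x}]$ be $\nu\times\nu$, with real $c_{i,j}$ and $a_{i,j}$. Suppose that $\det\mathbf W$ has $N$ sign changes. Then for every $n\ge2\nu$ there is a positive $n\times n$ matrix $\mathbf B$ such that $T_{\mathbf B}$ has $N$ sign changes on $(0,\infty)$.

*Proof:* After translating $x$, we may assume that the points witnessing the sign changes are positive. Put $\mathbf E_\varepsilon(x)=[e^{(a_{i,j}+\varepsilon c_{i,j})x}]$. For $x>0$,
$$(\varepsilon x)^{-\nu}\det\begin{bmatrix}\mathbf E_\varepsilon&\mathbf E_0\\ \mathbf I&\mathbf I\end{bmatrix}=\det\frac{\mathbf E_\varepsilon-\mathbf E_0}{\varepsilon x}\ \longrightarrow\ \det\mathbf W(x)\qquad(\varepsilon\to0).$$
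Fix a small $\varepsilon>0$, and take the direct sum of the block matrix with an identity matrix to reach size $n$. Replace each zero entry by $\delta^x$. The result is $\mathbf B^{\odot x}$ for a positive matrix $\mathbf B$, and the sign changes persist for small $\delta>0$. ■

**Theorem 1:** For every $s\ge1$ and $n\ge4(s+1)2^s$, there is a positive $n\times n$ matrix $\mathbf B$ such that $T_{\mathbf B}$ has $2^{s(s-1)/2}$ sign changes on $(0,\infty)$. Consequently,
$$Z(n)\ge n^{(1/2-o(1))\log_2n}.$$

*Proof:* The function (1) is the determinant of $\begin{bmatrix}\mathbf P&-\mathbf Q\\ \mathbf Y(x)&\mathbf I\end{bmatrix}$. Apply Lemma 2 to the function in (5), with $\nu=2(s+1)2^s$. For the last assertion, take the largest admissible $s$, which is $\log_2n-O(\log\log n)$. ■

The same phenomenon occurs for the structured matrices that motivate the problem.

**Theorem 2:** There is a constant $c>0$ such that the following hold for all large $n$.

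1. There are distinct points $\mathbf u_1,\dots,\mathbf u_n,\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^2$ such that $\det[\|\mathbf u_i-\mathbf v_j\|^{-x}]$ has at least $n^{c\log n}$ sign changes on $(0,\infty)$.
2. There is a positive $n\times n$ matrix $\mathbf A$ of rank at most three such that $T_{\mathbf A}$ has at least $n^{c\log n}$ sign changes on $(0,\infty)$.

*Proof:* Take $F\in\mathcal F_m$ from (5), translated so that its sign changes are witnessed at positive points.

A *grid matrix* is a square matrix associated with a finite subset of $\mathbb Z^2$. Its rows are indexed by the points with odd coordinate sum and its columns by those with even sum. An entry is zero unless the two points are nearest neighbors, in which case we call it the weight of that edge.

*Step 1: $\pm F$ is the determinant of a grid matrix of size $O(m^4)$ with weights of the form $c_ee^{a_ex}$.*

Since $F\not\equiv0$, the matrix $[\mathbf P\ \mathbf Q]$ has full row rank. Complete it to an invertible matrix $\mathbf C_1$ by adding rows. Complete $[\mathbf I;\mathbf I]$ to an invertible matrix $\mathbf C_2$ by adding columns. Then $F$ is the leading $m\times m$ minor of
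$$\mathbf H(x)=\mathbf C_1\operatorname{diag}(\mathbf I,\mathbf Y(x))\,\mathbf C_2.$$

By Gaussian elimination, $\mathbf H(x)$ is a product of $O(m^3)$ operations of two kinds: multiplying one coordinate by some $ce^{ax}$, and adding a constant multiple of a coordinate to an adjacent one. Indeed, an adjacent swap takes four such operations, and $O(m)$ swaps bring any two coordinates together and return them.

Place an equation at each $(i,j)$ with $1\le i\le2m$, $1\le j\le J$ and $i+j$ odd. Place a variable $z_{i,j}$ at each $(i,j)$ with $1\le i\le2m$, $0\le j\le J+1$ and $i+j$ even. The equation at $(i,j)$ is
$$z_{i,j+1}-\alpha z_{i,j-1}-\beta z_{i-1,j}-\beta' z_{i+1,j}=0,$$
with its own coefficients and with absent neighbors omitted. View the variables with first index $i$ as the successive values of coordinate $i$. Two consecutive values of $j$ suffice to perform any one operation. So, with $J=O(m^3)$, we can make the vector of final values equal $\mathbf H(x)$ times the vector of initial values.

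Order the equations by $j$. The columns of the non-initial variables then form a unit triangular matrix. Row operations of determinant one reduce it to the identity, after which the rows of the final variables contain $-\mathbf H(x)$ in the initial columns.

Now delete the initial variables with $i>m$ and the final variables with $i\le m$. The remaining coefficient matrix is a square grid matrix. After the same row operations, expansion along the surviving identity columns shows that its determinant is $\pm F$.

*Step 2: We may take every $c_e=1$.*

Dilate the point set by five, and replace each edge by the straight path $w_0,\dots,w_5$ between its endpoints. Add two points $w_2',w_3'$ forming a unit square with $w_2,w_3$. Put them above a horizontal path and to the right of a vertical one. No other adjacencies are created.

Give $w_2w_3$ the weight $e^{(a_e+\varepsilon c_e)x}$, give $w_2w_2'$ the weight $e^{a_ex}$, and give all other edges weight one. Take Schur complements at the unit entries $w_2'w_3'$, $w_1w_2$ and $w_3w_4$, in that order. This changes the determinant by at most a sign, and leaves the original edge with weight
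$$e^{(a_e+\varepsilon c_e)x}-e^{a_ex}=\varepsilon x\,\big(c_ee^{a_ex}+o(1)\big).$$
The sign changes therefore persist for small $\varepsilon>0$.

The size is still $O(m^4)$. It can be increased to any larger $n$ by adding distant isolated edges of weight one. With $s$ as large as $n$ allows, (5) gives $n^{\Omega(\log n)}$ sign changes.

*Step 3: The weights come from distances.*

Move each point $w$ to $w+\eta\,\mathbf g(w)$. Along each horizontal line, choose the first coordinate of $\mathbf g$ to change by $-a_e$ across each edge $e$, going right. Along each vertical line, choose the second coordinate in the same way, going up. These choices are independent, and edge $e$ acquires length $1-\eta a_e+O(\eta^2)$. For small $\eta>0$, all other pairs of opposite parity are at distance greater than two.

Let $\mathbf u_i$ and $\mathbf v_j$ be the displaced odd and even points. For $x>0$, both
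$$\Big[\|\mathbf u_i-\mathbf v_j\|^{-x/\eta}\Big]\qquad\text{and}\qquad\Big[e^{-x(\|\mathbf u_i-\mathbf v_j\|^2-1)/(2\eta)}\Big]$$
converge to the grid matrix of Step 2 as $\eta\to0$. Fix a small $\eta$. The first matrix proves part 1, after rescaling $x$.

The second matrix equals $[e^{x\langle\mathbf u_i,\mathbf v_j\rangle/\eta}]$ up to positive row and column factors. This in turn is the limit of $\mathbf A^{\odot x/(\eta\delta)}$ as $\delta\to0^+$, where
$$\mathbf A=[1+\delta\langle\mathbf u_i,\mathbf v_j\rangle].$$
For small $\delta$, this matrix is positive and has rank at most three. This proves part 2. ■

*Remark 1:* Rank three cannot be lowered to two. After positive row and column scalings, a positive matrix of rank two has the form $[t_i+s_j]$ with $t_i,s_j>0$. If the $t_i$ or the $s_j$ repeat, then $T_{\mathbf A}\equiv0$. Otherwise the roots are exactly $0,1,\dots,n-2$ (cf. [4], [5]). At these exponents the rank is at most $x+1<n$. For any other $x$, a nontrivial sum $\sum_jc_j(t+s_j)^x$ has at most $n-1$ positive zeros. To see this, divide by $(t+s_n)^x$, differentiate, and use Rolle's theorem to pass from $(n,x)$ to $(n-1,x-1)$.

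*Remark 2:* An upper bound $Z(n)\le2^{n^{o(1)}}$ would imply that the permanent has no polynomial-size determinantal representation over $\mathbb R$. Following the reasoning of [12], consider
$$\sum_{j=0}^{2^\ell-1}(-1)^je^{4jx-2j^2}.$$
The $j$th term outweighs all the others together at $x=j$, so there are $2^\ell-1$ sign changes. When $j$ is written in binary, each summand is a product of $O(\ell^2)$ factors that depend on at most two bits each. By Valiant's completeness theorem [16], the sum is a permanent of size $\ell^{O(1)}$ whose entries are constants or exponentials. A polynomial-size representation would turn it into a determinant with entries of the same kind. Lemma 2 would then give $Z(\ell^{O(1)})\ge2^\ell-1$.

*Remark 3:* Large numerical ranges are unavoidable in Theorems 1 and 2. Let $\mathbf B$ be nonsingular with condition number $\kappa$, and let $R\ge1$. Hadamard's inequality gives
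$$|T_{\mathbf B}(1+z)|\le\big(\kappa e^{M_{\mathbf B}|z|}\big)^n|T_{\mathbf B}(1)|,\qquad z\in\mathbb C.$$
By Jensen's formula on $|z|\le2eR$, there are at most $n(\ln\kappa+2eM_{\mathbf B}R)$ roots in $[-R,R]$.

### B. Exponents That Make the Rank Small

Rank is submultiplicative under the point-wise product. Thus, if each of $x_1,\dots,x_h$ gives rank at most $k$, then
$$\operatorname{rank}\big(\mathbf B^{\odot(x_1+\dots+x_h)}\big)\le k^h. \tag{6}$$
Exponents that do not fit in a short progression have many distinct sums. Write $hS$ for the set of sums of $h$ elements of $S$, with repetition allowed.

**Lemma 3:** Let $L\ge1$ be an integer, and let $S\subset\mathbb R$ be finite with $0\in S$. Suppose that $S$ is not contained in $\{j\theta:j\in\mathbb Z,\ |j|\le L\}$ for any $\theta>0$. Then $|hS|>hL/2$ for every $h\ge L$.

*Proof:* Let $y$ be an element of $S$ of largest modulus. By reflection, assume $y>0$. Let $c_j$ be the size of the image of $jS$ in $\mathbb R/y\mathbb Z$, so that $c_0=1$.

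These images are nested. If they fail to grow at some step, they never grow again, and they form a finite subgroup, say of order $l$. In that case $S\subset\{jy/l:|j|\le l\}$, which forces $l>L$. Therefore $c_j\ge\min(j+1,L+1)$ for all $j$.

In each residue class met by $jS$, the largest element of $jS$ lies outside $(j-1)S$, since otherwise adding $y$ would give a larger one. So $|jS|-|(j-1)S|\ge c_j$, and
$$|hS|>\sum_{j=1}^h\min(j,L)\ge\sum_{j=1}^h\frac{jL}{h}>\frac{hL}2.$$
■

**Theorem 3:** Let $\mathbf B$ be a positive $n\times n$ matrix, and let $k\ge2$, $R\ge1$ and $\gamma>0$. Let $L$ be an integer with
$$L\ge\max\{32M_{\mathbf B}R,\ 12\gamma\ln k\}.$$
Suppose that $\sigma_r(\mathbf B)>nr^{-\gamma}$ for some index $r$ with $k^{3L}\le r\le n$. Then there is $\theta>0$ such that
$$S_k(\mathbf B,R)\subset\{j\theta:j\in\mathbb Z,\ |j|\le L\}.$$

*Proof:* Put $S=S_k(\mathbf B,R)$ and $M=M_{\mathbf B}$. Clearly $0\in S$. Since $\operatorname{rank}\mathbf B\ge r>k$, some minor of $\mathbf B^{\odot x}$ of order $k+1$ is a nonzero analytic function of $x$. Hence $S$ is finite.

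Suppose that the conclusion fails. Put
$$h=\Big\lfloor\frac{\ln r}{3\ln k}\Big\rfloor\ge L,\qquad N=\lceil hL/2\rceil,\qquad X=hR.$$
By Lemma 3 and (6), there are distinct $x_1,\dots,x_N\in[-X,X]$, each giving rank at most $k^h$. Let $\omega_1,\dots,\omega_N$ be the Lagrange interpolation weights of these nodes for the point $1$. The matrix
$$\hat{\mathbf B}=\sum_{t=1}^N\omega_t\,\mathbf B^{\odot x_t}$$
has rank at most $Nk^h\le h^2k^h<k^{3h}\le r$.

On $[-X,X]$, the $N$th derivative of $x\mapsto b_{i,j}^x$ is at most $M^Ne^{MX}$ in modulus. Also $MX\le hL/32\le N/16$. The remainder formula for Lagrange interpolation gives
$$|b_{i,j}-\hat b_{i,j}|\le e^{MX}\frac{(2MX)^N}{N!}\le\Big(\frac{e^{17/16}}8\Big)^N<e^{-N}. \tag{7}$$
Thus $\sigma_r(\mathbf B)\le\|\mathbf B-\hat{\mathbf B}\|_2\le ne^{-N}$.

Finally, $h\ge\ln r/(6\ln k)$, so $N\ge\gamma\ln r$. This gives $\sigma_r(\mathbf B)\le nr^{-\gamma}$, a contradiction. ■

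*Remark 4:* The hypothesis concerns only the observed matrix, and one SVD checks it. When it holds, the ratio of any two nonzero elements of $S_k(\mathbf B,R)$ is a fraction whose numerator and denominator are at most $L$ in modulus.

*Remark 5:* The argument tolerates errors at a level independent of $n$. Let $L\ge\max\{1,32M_{\mathbf B}R\}$ be an integer, and let $x,y\in[-R,R]$. Suppose that $\mathbf B^{\odot x}$ and $\mathbf B^{\odot y}$ are approximated by matrices of rank at most $k$, with relative error at most $\varepsilon\le1/(2L)$ in each entry. Suppose also that, for some $0<\delta\le1$, we have $|ax+by|\ge\delta$ for all integer pairs $(a,b)\ne(0,0)$ with $|a|,|b|<L$.

Use the $N=L^2$ nodes $ax+by$ with $0\le a,b<L$, and take $X=2LR$. Each corresponding power is within $4L\varepsilon e^{N/16}$, entry by entry, of a matrix of rank at most $k^{2L}$. Each weight is at most $(2X/\delta)^{N-1}$ in modulus. Together with (7), this gives
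$$\sigma_r(\mathbf B)\le n\Big(e^{-L^2}+4L^3\varepsilon\,(5LR/\delta)^{L^2}\Big)\qquad\text{for }r>L^2k^{2L}.$$
A larger singular value therefore forces an approximate integer relation between $x$ and $y$.

## IV. An Explicit Example

We show that the hypothesis of Theorem 3 can be met and that its bound is close to optimal. Let $n=2^d$, index the rows and columns by $\{-1,1\}^d$, and put
$$\mathbf A=\Big[1+\frac{\langle\mathbf u,\mathbf v\rangle}{2d}\Big],\qquad\mathbf B=\mathbf A^{\odot1/2}.$$
Then $\operatorname{rank}\mathbf A\le d+1$ and $M_{\mathbf B}=\frac12\ln2$.

The Walsh functions diagonalize $\mathbf B$. Let $f(t)=\sqrt t$, and let $s_1,\dots,s_d$ be independent uniform signs. A Walsh function of degree $j$ has eigenvalue
$$\lambda_j=n\,\mathbb E\Big[s_1\cdots s_j\,f\Big(1+\frac{s_1+\dots+s_d}{2d}\Big)\Big].$$
This is a $j$-fold finite difference, so it equals $n(2d)^{-j}$ times an average of values of $f^{(j)}$ on $[\frac12,\frac32]$. For $j\ge1$, this derivative has constant sign and modulus at least $3^{-j}(j-1)!\ge6^{-j}j!$. Since $d^j/j!\le e^d$,
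$$|\lambda_j|\ge n\,\frac{j!}{(12d)^j}\ge n(12e)^{-d}>n\cdot n^{-6}.$$
Also $\lambda_0\ge n/\sqrt2$. So the spectral hypothesis holds with $r=n$ and $\gamma=6$.

For an integer $q\ge1$, take $k=(d+1)^q$ and $R=2q$. Theorem 3 applies with $L=\lceil72q\ln(d+1)\rceil$ whenever $q\le c'\sqrt d/\ln d$, for a small absolute constant $c'$. On the other hand, (6) shows that $S_k(\mathbf B,R)$ contains $0,2,4,\dots,2q$. In this family, the length given by Theorem 3 is thus optimal up to a factor $O(\log\log n)$.

## V. Conclusion

The determinant used to identify an unknown point-wise power can have superpolynomially many isolated real roots. This happens even when the underlying matrix has rank at most three or comes from a planar network. Under a spectral condition that can be checked from the data, the roots in a bounded interval that give low rank lie in one short arithmetic progression. This is a worst-case converse to the pattern observed in [1].

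We have not determined the growth of $Z(n)$, which lies between $n^{(1/2-o(1))\log_2n}$ and $n!-1$. By Remark 2, an upper bound near the lower end would separate the permanent from the determinant.
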